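\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\Thres}{\mathrm{Thres}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Interpolation With Neural Nets:\\ Stable Instances Are Easy}
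\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest neural network that fits a given data set can be far smaller than worst-case bounds suggest, but finding a network of comparable size is cryptographically hard. Instance-specific algorithms avoid this obstacle by assuming a particular structure, such as a small mutual covering or a margin. We show that it suffices to assume that the data remains simple when its distances are slightly perturbed. Suppose that every copy of $N$ labelled points with distortion at most $1+\eps$ is interpolated by some network with $T$ threshold or ReLU neurons, of any depth and with any weights. We give a parameter-free polynomial-time algorithm that then finds an interpolating three-layer threshold network with $(T\log N)^{\exp(\cO(1/\sqrt\eps))}$ neurons, up to a factor polylogarithmic in the inverse relative separation of the classes. If one-way functions exist, the exponent $\exp(\Theta(1/\sqrt\eps))$ is optimal. It follows that all stable problems are learnable in polynomial time and have inverse-polynomial margin for a fixed kernel. For a large constant distortion, we show that a refinement of the mutual covering number gives nearly optimal bounds on every instance.
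\end{abstract}

\section{Introduction}

Neural networks are commonly trained until they fit their training data exactly. The model size at which this becomes possible, the \emph{interpolation threshold}, marks the start of the second descent of the test error \citep{belkin}, and one would like to know how it depends on the data. Results on \emph{memorization capacity} answer this question for the least favorable labels. They cannot detect that a particular data set is simple.

\citet{dfg} proposed to bound the threshold for the given data instead. They construct, in polynomial time, an interpolating three-layer network whose size is governed by a \emph{mutual covering}: a covering of each class by balls that are small compared to their distance from the other class. They also point out the limits of this measure. It is as large as the sample size on some linearly separable data, and they leave open how to cope with noise and how to exploit other low-complexity structure. Ideally, one algorithm would exploit every kind of structure, by returning a small network whenever one exists. Under standard assumptions this is impossible. Pseudorandom labels are fitted by a small network, but no efficient algorithm can tell them from random labels, which are not.

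In this paper we show that the obstruction disappears as soon as the simplicity of the data does not depend on the exact values of its pairwise distances. If small networks continue to exist when these distances are changed by one percent, then a network of polynomially related size can be found efficiently. Nothing is assumed about the reason why the small networks exist. We also determine the best possible degree of the polynomial, up to a constant in its logarithm, as the size of the perturbation tends to zero.

\subsection{Summary of Results}

A \emph{data set} $\X=\X^-\cup\X^+$ consists of two nonempty classes in a Euclidean space. We write $y(x)=\pm1$ for the label of $x\in\X^\pm$. Throughout, $\X\subset R\B_2^d$ and $\dist(\X^-,\X^+)\ge\delta>0$. Unless stated otherwise, $\X$ is finite with $N\ge3$ points, $R$ and $\delta$ take their best possible values, and
\[
L:=\log(2NR/\delta)\ge\log N .
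\]

We compare against a broad class of models. A \emph{network} is a sequence of neurons, each of which applies $\Thres(t)=\mathbf 1[t>0]$ or $\max\{t,0\}$ to an affine function of the input and of the outputs of earlier neurons. It predicts $+1$ if its last neuron is positive and $-1$ otherwise. Depth and weights are unrestricted. Let $T(\X)$ be the least number of neurons in a network that \emph{interpolates} $\X$, that is, predicts $y(x)$ at every $x\in\X$.

\begin{definition}[Stable interpolation threshold]
A map $f\colon\X\to\R^{d'}$ has \emph{distortion} at most $D$ if, for some $\lambda>0$,
\[
\|x-x'\|\le\lambda\|f(x)-f(x')\|\le D\|x-x'\|\qquad\text{for all }x,x'\in\X .
\]
The data set $f(\X)$ with the inherited labels is then a \emph{$D$-copy} of $\X$. The \emph{stable interpolation threshold} $T_\eps(\X)$ is the supremum of $T(\X')$ over all $(1+\eps)$-copies $\X'$ of $\X$, in all dimensions $d'$.
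\end{definition}

Thus $T_0=T$. For $\eps>0$, every copy may use its own network. In Section~\ref{sec:examples} we check that $T_\eps$ is small if the data has a small mutual covering. It is also small if the labels come from a small network, of any depth, whose first layer consists of threshold neurons with relative margin $\sqrt{2\eps}$. Changing $s$ labels increases it by at most $2s+1$.

\begin{theorem}[Informal]\label{thm:informal}
With high probability, Algorithm~\ref{alg} runs in polynomial time and outputs a threshold network with two hidden layers that interpolates $\X$ and has at most
\[
\bigl(2T_\eps(\X)\log N\bigr)^{\exp(C/\sqrt\eps)}\,L^4
\]
neurons, simultaneously for all $\eps\in(0,1]$. If one-way functions exist and $\eps$ is small, no polynomial-time algorithm achieves this bound with the exponent $\exp(c/\sqrt\eps)$. Here $C,c>0$ are absolute constants.
\end{theorem}

The upper bound has consequences that do not involve computation. On stable data, unlimited depth, ReLU activations and unlimited precision save at most a polynomial over two hidden threshold layers. Similarly, a kernel chosen in advance has inverse-polynomial margin (Remark~\ref{rem:kernel}). So any superpolynomial advantage of deep networks over these simple models is lost on some nearly isometric copy of the data. The proof also gives a distribution-free learning guarantee.

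\begin{corollary}\label{cor:learning}
Let $\X$ be a possibly infinite data set with $T_\eps(\X)\le T$ for some $\eps\in(0,1]$. Draw $N\ge3$ independent labelled samples from any distribution on $\X$. With probability at least $1-2/N$, one obtains from them in polynomial time a network with test error at most
\[
(2dT)^{\exp(C/\sqrt\eps)}\,L^{C}/N .
\]
\end{corollary}

The exponent in these results is large, and by the second half of Theorem~\ref{thm:informal} it has to be for small $\eps$. At a large constant distortion the picture is different. Theorem~\ref{thm:large} computes a number $P$, no larger than the mutual covering numbers, and an interpolating network with $\cO(P\log N)$ neurons. It also shows that some $500$-copy of the data needs $P$ weights, up to logarithms, in every threshold network. This is an instance-by-instance converse to the covering approach.

\subsection{Organization}

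Sections~\ref{sec:related} and~\ref{sec:notation} cover earlier work and notation. Section~\ref{sec:main} describes the algorithm and states the formal results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} estimates $T_\eps$ in examples, and Section~\ref{sec:conclusion} concludes.

\subsection{Related Works}\label{sec:related}

\paragraph{Memorization capacity.}
For threshold networks, the question of how many neurons fit $N$ arbitrary labels was studied by \citet{baum} and \citet{vershynin20}. \citet{rajput} showed that $\widetilde\cO(\sqrt N+R/\delta)$ neurons suffice for $\delta$-separated points. For ReLU networks, $\widetilde\cO(d+\sqrt N)$ parameters suffice \citep{vardi}. The polynomial growth in $N$ is unavoidable in such results.

\paragraph{Instance-specific bounds.}
Mutual coverings were introduced by \citet{dgjs}, applied to interpolation by \citet{dfg}, and extended to invariant convolutional networks by \citet{dfgeuchen}. \citet{lee} prove existence results based on covers by polytopes, and \citet{gkn} use nets to compress nearest neighbor classifiers. Each of these works assumes a specific geometric description of the classes. We know of no earlier efficient algorithm whose guarantee is expressed through the size of the smallest unrestricted network on nearby instances.

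\paragraph{Hardness and stability.}
The cryptographic obstruction to finding small consistent models goes back to \citet{ggm} and \citet{kv}. Learning can remain hard after random perturbations of the weights \citep{dsv}, while smoothing the inputs helps for concepts of low intrinsic dimension \citep{ckkms}. The idea of requiring stability under multiplicative perturbations is due to \citet{bl}, and it was developed for clustering by \citet{abs}. There the optimal solution must stay the same. We only ask that the optimal size stay small.

\paragraph{Random projections and boosting.}
Our algorithm combines familiar parts: boosting \citep{fs}, learning after a random projection \citep{av}, and a grid in the projected space \citep{im,rr}. Margin assumptions that are phrased through distances or similarities have been studied by \citet{bbs} and \citet{almw}. In our setting no margin is assumed. The main task is to show that whenever these simple methods fail, every small network fails on a nearby instance.

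\paragraph{Near-isometries.}
Lemma~\ref{lem:swap} is built from the logarithmic spiral that \citet{mmmr} used to extend near-isometries of the line. They also identified the order $1/\log^2(1/\eta)$ of its distortion. Our lower bound rests on the principle that a near-isometry changes slowly from one scale to the next, which goes back to \citet{john}; see also \citet{kalton}.

\subsection{Setup and Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $\B_2^d(c,r)$ for closed balls, $\B_2^d$ for the unit ball, and $[n]=\{1,\dots,n\}$. The letters $C,c$ and the symbols $\lesssim$, $\gtrsim$, $\simeq$ refer to absolute constants. A \emph{dyadic cube} of side $h\in2^{\mathbb Z}$ is a set $\prod_{i\le m}(hz_i,hz_i+h]$ with $z\in\mathbb Z^m$.

We use two Gaussian estimates \citep[see][]{vershynin18}. If $G\in\R^{m\times d}$ has independent standard Gaussian entries, $v\in\R^d$ and $0<u\le1$, then
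\begin{equation}\label{eq:jl}
\bP\bigl(\bigl|m^{-1/2}\|Gv\|-\|v\|\bigr|>u\|v\|\bigr)\le2e^{-cu^2m}.
\end{equation}
In particular, if $m\gtrsim u^{-2}\log N$, then $G$ has distortion at most $1+u$ on a given $N$-point set with probability at least $1/2$. If $g\sim N(0,\sigma^2I)$ and $\psi$ is $\ell$-Lipschitz, then
\begin{equation}\label{eq:conc}
\bP(|\psi(g)-\E\psi(g)|>u)\le2e^{-u^2/(2\ell^2\sigma^2)}\qquad(u>0).
\end{equation}
A class with $W$ real parameters that is evaluated by $t$ arithmetic operations and comparisons has VC-dimension $\cO(Wt)$ \citep{gj}. Hence
\begin{equation}\label{eq:vc}
\text{networks on $\R^d$ with at most $T$ neurons have VC-dimension }\cO\bigl(T^2(d+T)^2\bigr).
\end{equation}
By the Sauer--Shelah lemma, a class of VC-dimension $V$ realizes at most $\sum_{i\le V}\binom ni\le(n+1)^V$ labellings of $n$ points.

\section{Interpolation Algorithm and Main Results}\label{sec:main}

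The algorithm builds a real-valued score $F$ by repeating three steps.
\begin{enumerate}
\item It weights each point according to how badly $F$ fits it.
\item It projects the data at random to each of the dimensions $1,\dots,\lceil\log_2N\rceil$, and looks for the dyadic cube in which the two classes differ most in weight.
\item It adds a multiple of the indicator of this cube to $F$.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Interpolation}\label{alg}
\begin{algorithmic}[1]
\Require A finite data set $\X\subset\R^d$.
\Ensure A threshold network with two hidden layers that interpolates $\X$.
\State Set $k\gets\lceil\log_2N\rceil$, $\mathcal H\gets2^{\mathbb Z}\cap[\delta/(8N^2),\,8NR]$ and $F\gets0$.
\While{$y(x)F(x)\le0$ for some $x\in\X$}
\State Let $\mu$ be the probability measure on $\X$ with $\mu(x)\propto e^{-y(x)F(x)}$.
\State Sample a standard Gaussian $G\in\R^{k\times d}$. Let $G_m$ consist of its first $m$ rows.
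\State Choose $m\in[k]$ and a dyadic cube $Q\subset\R^m$ with side in $\mathcal H$ to maximize $|\alpha|$, where
\[
\alpha=\sum_{x\in\X}\mu(x)\,y(x)\,\mathbf 1[G_mx\in Q].
\]
\State Update $F(x)\gets F(x)+\alpha\mathbf 1[G_mx\in Q]$.
\EndWhile
\State Return the network $\Thres(F)$.
\end{algorithmic}
\end{algorithm}

The indicator of $\{a<\ip gx\le b\}$ is a difference of two threshold neurons. So each iteration adds at most $2k$ neurons to the first layer and one neuron to the second.

\begin{proposition}[Termination, correctness and run time]\label{prop:correct}
Algorithm~\ref{alg} terminates almost surely and its output interpolates $\X$. With probability at least $1-1/N$ it uses $\cO(N^2\log N)$ iterations, each of which takes time polynomial in $N$, $d$ and $L$.
\end{proposition}

\begin{remark}
We count operations on real numbers and Gaussian samples at unit cost. For integer inputs, polynomially many bits of precision suffice. Indeed, the properties of $G$ used in Lemma~\ref{lem:weak} survive rounding after a change of constants, and errors of order $N^{-3}$ in $\alpha$ are negligible in \eqref{eq:potential}.
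\end{remark}

The analysis passes through a geometric quantity, which takes the place of the mutual covering number.

\begin{definition}[Twins]
Pairs $(a_i,b_i)\in\X^-\times\X^+$, $i\in[n]$, form a family of \emph{$\eta$-twins} if
\[
\max\{\|a_i-z\|,\|b_i-z\|\}\le(1+\eta)\min\{\|a_i-z\|,\|b_i-z\|\}
\]
for all $i\ne j$ and $z\in\{a_j,b_j\}$. The \emph{twin number} $\tw_\eta(\X)\ge1$ is the supremum of the sizes $n$ of such families.
\end{definition}

The two points of a pair have opposite labels, but look almost the same from all other pairs. They need not be close: any disjoint pairs of oppositely labelled vertices of a regular simplex are twins. The definition forces the $2n$ points to be distinct. Our first step shows that twins are the only obstacle for Algorithm~\ref{alg}.

\begin{proposition}[Few twins give a small network]\label{prop:size}
Let $\eta\in(0,1]$. With probability at least $1-1/N$, the output of Algorithm~\ref{alg} has at most $(2\,\tw_\eta(\X))^{C/\eta^3}L^4$ neurons.
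\end{proposition}

The second step shows that, after a small distortion, twins are an obstacle for every network.

\begin{proposition}[Stable data has few twins]\label{prop:twins}
There is an absolute constant $C_1$ such that, for $\eps\in(0,1]$ and $\eta=\exp(-C_1/\sqrt\eps)$,
\[
\tw_\eta(\X)\lesssim\eps^{-4}\bigl(d_*T_\eps(\X)\bigr)^4,\qquad d_*:=\min\{d,\log N\}.
\]
For infinite $\X$ the same holds with $d_*=d$.
\end{proposition}

The idea is that the two points in each of any chosen twin pairs can be exchanged by a near-isometry of the whole space. The copies of $\X$ obtained in this way carry all possible labellings of the twin pairs. Together, the two propositions give our main result.

\begin{theorem}[Size of the interpolating net]\label{thm:main}
With probability at least $1-1/N$, the output of Algorithm~\ref{alg} has at most
\[
\bigl(2d_*T_\eps(\X)\bigr)^{\exp(C/\sqrt\eps)}\,L^4
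\]
neurons, for every $\eps\in(0,1]$.
\end{theorem}

\begin{remark}[Twins characterize stability]
A family of $\eps$-twins in a $(1+\eps)$-copy comes from a family of $3\eps$-twins in $\X$. Applying Proposition~\ref{prop:size} to a suitable translate of each copy gives
\[
T_\eps(\X)\le(2\,\tw_{3\eps}(\X))^{C/\eps^3}L^4 .
\]
In view of Proposition~\ref{prop:twins}, the stable interpolation threshold and the twin number are polynomially equivalent, up to logarithmic factors and a change of the accuracy parameter.
\end{remark}

The exponent in Theorem~\ref{thm:main} is much larger than the $\eps^{-2}$ that dimension reduction might suggest. No efficient algorithm avoids this.

\begin{theorem}[Optimality of the exponent]\label{thm:hard}
There is an absolute constant $c>0$ with the following property. If one-way functions exist, then for every sufficiently small $\eps>0$ there is no randomized polynomial-time algorithm that, given any data set with integer coordinates, outputs with probability at least $2/3$ an interpolating network with rational weights and at most
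\[
\bigl(2dL\,T_\eps(\X)\bigr)^{\exp(c/\sqrt\eps)}
\]
neurons. The algorithm and the degree of its run time may depend on $\eps$.
\end{theorem}

The proof places pseudorandom labels on an error-correcting code and surrounds the code by a shell of lattice points. The shell restricts the possible distortions so strongly that a small network can decode every copy.

Finally, we turn to large distortions. Let $M^-$ be the least number of balls $\B_2^d(c_\ell,r_\ell)$ that cover $\X^-$ and satisfy
\begin{equation}\label{eq:cover}
c_\ell\in\X^-,\qquad r_\ell\le\tfrac15\dist(c_\ell,\X^+).
\end{equation}
Define $M^+$ symmetrically. In the mutual coverings of \citet{dfg}, each radius is at most a small constant times the distance to the centers of the other class. Once this constant is at most $1/6$, the triangle inequality gives \eqref{eq:cover}.

\begin{theorem}[Large distortion]\label{thm:large}
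A randomized polynomial-time algorithm computes a number $P\le\min\{M^-,M^+\}$ and, with probability at least $1-1/N$, an interpolating threshold network with two hidden layers, $\cO(P\log N)$ neurons and $\cO(dP\log N)$ nonzero weights. Moreover, $\X$ has a $500$-copy in dimension $\cO(\log N)$ on which every interpolating threshold network has at least $cP/(L\log N)$ nonzero weights.
\end{theorem}

The two counts of weights agree up to logarithmic factors if $d=\cO(\log N)$, which can always be arranged by a random projection.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Propositions~\ref{prop:correct} and~\ref{prop:size}}

We first show that each iteration is likely to make progress.

\begin{lemma}\label{lem:weak}
Let $\eta\in(0,1]$ and $\gamma=\max\{N^{-1},\,(2\,\tw_\eta(\X))^{-C/\eta^3}L^{-1}\}$. For every probability measure $\mu$ on $\X$, the maximum in line~5 of Algorithm~\ref{alg} is at least $\gamma$ with probability at least $1/2$ over $G$.
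\end{lemma}

\begin{proof}
Let $g_1,\dots,g_k$ be the rows of $G$. Consider the events
\begin{itemize}
\item[(G1)] $|\ip{g_i}x|<4NR$ for all $i\in[k]$ and $x\in\X$;
\item[(G2)] $|\ip{g_1}{a-b}|>\delta/(4N^2)$ for all $a\in\X^-$ and $b\in\X^+$.
\end{itemize}
Each fails with probability at most $1/16$. For (G1) use Chebyshev's inequality and $k\le N$. For (G2) use that there are at most $N^2/4$ pairs and that the standard Gaussian density is below $1/2$.

The smallest side in $\mathcal H$ is at most $\delta/(4N^2)$. On (G2), no cube of this side contains projections of both classes. One of these cubes carries weight at least $1/N$, so the maximum is at least $1/N$.

For the second bound, put $n=\tw_\eta(\X)+1\le2\,\tw_\eta(\X)$, $u=\eta/5$ and $p=1/(100n^2)$. Choose $m\simeq\eta^{-2}\log n$ so that the right side of \eqref{eq:jl} is at most $p/4$. If $m>k$, then $N\le2^m\le n^{C/\eta^3}$, so $\gamma=1/N$ and we are done. Suppose that $m\le k$. Call $(x,z)\in\X^2$ \emph{distorted} if $m^{-1/2}\|G_m(x-z)\|$ differs from $\|x-z\|$ by more than $u\|x-z\|$. By Markov's inequality, the event
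\begin{itemize}
\item[(G3)] the distorted pairs have $\mu\otimes\mu$-measure at most $p$
\end{itemize}
fails with probability at most $1/4$. From now on fix $G$ satisfying (G1)--(G3).

\emph{A partition into few cubes.} Call a dyadic cube $Q\subset\R^m$ \emph{crowded} if
\[
\mu\{z:\dist(G_mz,Q)<\operatorname{diam}(Q)/u\}>p .
\]
For fixed $z$, the cubes of side $h$ that satisfy the inner inequality lie in a ball of radius $2h\sqrt m/u$. A ball of radius $r$ in $\R^m$ has volume at most $(r\sqrt{2\pi e/m})^m$, so there are at most $(42/\eta)^m$ such cubes. Averaging over $z\sim\mu$ shows that at most $(42/\eta)^m/p$ cubes of side $h$ are crowded.

By (G1), $2^m$ cubes of the largest side in $\mathcal H$ cover $G_m\X$. Starting from these, repeatedly split a cube into its $2^m$ children if it is crowded and contains projections of both classes. By (G2), cubes of the smallest side are never split. We obtain a family $\mathcal Q$ of disjoint cubes with sides in $\mathcal H$ that covers $G_m\X$. Since $|\mathcal H|\lesssim L$,
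\[
|\mathcal Q|\le2^m\bigl(1+|\mathcal H|(42/\eta)^m/p\bigr)\le\tfrac12n^{C/\eta^3}L .
\]
Write $\mu^\pm(Q)=\mu\{x\in\X^\pm:G_mx\in Q\}$. It remains to prove
\begin{equation}\label{eq:imbalance}
\sum_{Q\in\mathcal Q}|\mu^+(Q)-\mu^-(Q)|\ge\tfrac12 .
\end{equation}

\emph{Balanced cubes produce twins.} If \eqref{eq:imbalance} fails, then the numbers $w(Q)=\min\{\mu^-(Q),\mu^+(Q)\}$ sum to more than $1/4$. Draw $Q$ with probability proportional to $w(Q)$. Then draw $a\in\X^-$ and $b\in\X^+$ from $\mu$, conditioned on the class and on projecting into $Q$. The laws of $a$ and of $b$ are bounded by $4\mu$. The cube $Q$ contains both classes and was not split, so it is not crowded.

Take $n$ independent triples $(Q_i,a_i,b_i)$ of this kind. Fix $i\ne j$ and let $z$ be $a_j$ or $b_j$. The probability that $\dist(G_mz,Q_i)<\operatorname{diam}(Q_i)/u$ is at most $4p$. Each of $(a_i,z)$ and $(b_i,z)$ is distorted with probability at most $16p$. Since $2n^2\cdot36p<1$, there is an outcome in which none of these events occurs for any $i,j,z$. In this outcome, the distances from $G_mz$ to $G_ma_i$ and to $G_mb_i$ agree within a factor $1+u$. Hence $\|a_i-z\|$ and $\|b_i-z\|$ agree within a factor
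\[
(1+u)^2/(1-u)\le1+5u=1+\eta .
\]
We have found $n>\tw_\eta(\X)$ pairs of $\eta$-twins, a contradiction.
\end{proof}

Now let $Z=\sum_{x\in\X}e^{-y(x)F(x)}$. Initially $Z=N$, and the algorithm has stopped once $Z<1$. Under $\mu$, the variable $V=y(x)\mathbf 1[G_mx\in Q]$ takes values in $[-1,1]$ and has mean $\alpha$. By Hoeffding's lemma, an iteration multiplies $Z$ by
\begin{equation}\label{eq:potential}
\E_\mu e^{-\alpha V}\le e^{-\alpha^2+\alpha^2/2}=e^{-\alpha^2/2}.
\end{equation}
So the algorithm stops after at most $q=\lfloor2\gamma^{-2}\log N\rfloor+1$ iterations with $|\alpha|\ge\gamma$. Given the past, each iteration is of this kind with probability at least $1/2$. Thus the algorithm terminates almost surely. By Hoeffding's inequality, it uses more than $8q$ iterations with probability at most $e^{-9q/4}\le1/N$.

The bound $\gamma\ge1/N$ and the exit condition give Proposition~\ref{prop:correct}, since line~5 only has to examine the at most $k|\mathcal H|N$ nonempty cubes. The output has at most $8q(2k+1)+1\lesssim\gamma^{-2}L^2$ neurons, which gives Proposition~\ref{prop:size}. \qed

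\begin{remark}[A fixed kernel suffices]\label{rem:kernel}
Let $\Phi(x)$ be the random vector with entries $(k|\mathcal H|)^{-1/2}\mathbf 1[G_mx\in Q]$, indexed by the pairs $(m,Q)$ in line~5. It is a unit vector in the Hilbert space of square-integrable random sequences. The map $\Phi$ is a multiscale form of random binning \citep{rr} and depends only on $d,N,R,\delta$. By Lemma~\ref{lem:weak}, every convex combination of the vectors $y(x)\Phi(x)$ has squared norm at least $\gamma^2/(2k|\mathcal H|)$. By Proposition~\ref{prop:twins}, the classes $\Phi(\X^-)$ and $\Phi(\X^+)$ are therefore linearly separable with margin at least $(2d_*T_\eps(\X))^{-\exp(C/\sqrt\eps)}L^{-2}$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:twins}}

We exchange the points of a twin pair by turning its axis through a new coordinate direction, as in the spiral of \citet{mmmr}. The regions in which different pairs are turned may overlap. The twin condition implies that the axes are then almost orthogonal.

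\begin{lemma}\label{lem:swap}
Let $(a_i,b_i)_{i\in[n]}$ be $\eta$-twins in $\R^d$, where $\eta$ is below a small absolute constant. For every $S\subset[n]$ there is a map $\Psi_S\colon\R^d\to\R^d\times\R^n$ of distortion at most $1+C/\log^2(1/\eta)$ such that
\[
(\Psi_S(a_i),\Psi_S(b_i))=
\begin{cases}
((b_i,0),(a_i,0))&\text{if }i\in S,\\
((a_i,0),(b_i,0))&\text{if }i\notin S.
\end{cases}
\]
\end{lemma}

\begin{proof}
Put $\tau=\eta^{1/11}$ and $J=\log(1/(2\tau))$. We may assume that $\tau\le1/100$, so that $J\ge\pi$. Write $a_i=c_i-r_iu_i$ and $b_i=c_i+r_iu_i$ with $r_i>0$ and $\|u_i\|=1$. Define
\[
t_i(x)=\ip{x-c_i}{u_i},\qquad\rho_i(x)=\sqrt{\|x-c_i\|^2+r_i^2},
\]
\[
s_i(x)=\frac{2r_it_i(x)}{\rho_i(x)^2}=\frac{\|x-a_i\|^2-\|x-b_i\|^2}{\|x-a_i\|^2+\|x-b_i\|^2}.
\]
The function $\rho_i$ is $1$-Lipschitz. A direct computation gives
\begin{equation}\label{eq:grad}
\|\nabla s_i\|=2r_i\rho_i^{-2}\sqrt{1-s_i^2}\le2r_i\rho_i^{-2}\le2/r_i .
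\end{equation}
For $i\ne j$ and $z=c_j\pm r_ju_j$, the twin condition implies $|s_i(z)|\le\eta$, that is,
\[
2r_i\,|t_i(c_j)\pm r_j\ip{u_i}{u_j}|\le\eta\,\rho_i(c_j\pm r_ju_j)^2 .
\]
Average over the two signs and use $\frac12(|A+B|+|A-B|)=\max\{|A|,|B|\}$. The average of $\rho_i(c_j\pm r_ju_j)^2$ is $\|c_i-c_j\|^2+r_i^2+r_j^2$. Hence, for every $x\in\R^d$,
\begin{equation}\label{eq:twin}
\max\bigl\{r_i|t_i(c_j)|,\ r_ir_j|\ip{u_i}{u_j}|\bigr\}\le\eta\bigl(\rho_i(x)^2+\rho_j(x)^2\bigr).
\end{equation}

\emph{Step 1: the pairs that are active at a point.} Let $A(x)=\{i:|s_i(x)|>\tau\}$. We claim that, for all $x,x',v\in\R^d$,
\begin{gather}
|A(x)|\le32\tau^{-2},\qquad|\ip{u_i}{u_j}|\le\tau^5\quad\text{for distinct }i,j\in A(x),\label{eq:active1}\\
\sum_{i\in A(x)}\ip v{u_i}^2\le2\|v\|^2,\qquad\sum_{i\in A(x)}\frac{t_i(x')^2}{\rho_i(x')^2}\le5.\label{eq:active2}
\end{gather}
Suppose that $A(x)\ne\emptyset$. For $i\in A(x)$ we have $\tau\rho_i(x)^2<2r_i|t_i(x)|$. As $r_i$ and $|t_i(x)|$ are at most $\rho_i(x)$, both exceed $\tau\rho_i(x)/2$. Let $\ell\in A(x)$ minimize $\rho_\ell(x)$ and call the minimum $\rho$. For $i\in A(x)\setminus\{\ell\}$, \eqref{eq:twin} gives
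\[
r_i|t_i(c_\ell)|\le2\eta\rho_i(x)^2\le(4\eta/\tau)\,r_i|t_i(x)|\le r_i|t_i(x)|/2 .
\]
Since also $t_\ell(c_\ell)=0$, all $i\in A(x)$ satisfy
\begin{equation}\label{eq:corr}
\rho\ge|\ip{x-c_\ell}{u_i}|=|t_i(x)-t_i(c_\ell)|\ge\tau\rho_i(x)/4\ge\tau\rho/4 .
\end{equation}
Thus $\rho_i(x)\le4\rho/\tau$ and $r_i\ge\tau\rho/2$ on $A(x)$. Inserting these bounds in \eqref{eq:twin} shows that, for distinct $i,j\in A(x)$,
\begin{equation}\label{eq:orth}
\max\bigl\{|t_i(c_j)|/r_i,\ |\ip{u_i}{u_j}|\bigr\}\le128\eta\tau^{-4}\le\tau^5 .
\end{equation}
So the Gram matrix of any $q\le\tau^{-5}$ of the vectors $u_i$, $i\in A(x)$, has norm at most $2$. Together with \eqref{eq:corr} and $\|x-c_\ell\|\le\rho$, this gives $q\tau^2/16\le2$. As $32\tau^{-2}+1\le\tau^{-5}$, we obtain \eqref{eq:active1} and the first part of \eqref{eq:active2}.

For the second part, let $j\in A(x)$ minimize $\rho_j(x')$. We have $t_i(x')=\ip{x'-c_j}{u_i}+t_i(c_j)$ and $\rho_i(x')\ge\max\{\rho_j(x'),r_i\}$. By \eqref{eq:orth},
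\[
\frac{|t_i(x')|}{\rho_i(x')}\le\frac{|\ip{x'-c_j}{u_i}|}{\rho_j(x')}+\tau^5\qquad(i\in A(x)).
\]
The sum of the squares is at most $4+2|A(x)|\tau^{10}\le5$.

\emph{Step 2: the map.} Let $\theta_i(x)=(\pi/J)\log(|s_i(x)|/(2\tau))$ if $i\in S$ and $|s_i(x)|>2\tau$, and let $\theta_i(x)=0$ otherwise. Put $p_i=t_i\cdot(\cos\theta_i-1)$ and
\[
\Psi_S(x)=\Bigl(x+\sum_ip_i(x)u_i,\ \bigl(t_i(x)\sin\theta_i(x)\bigr)_{i\in[n]}\Bigr).
\]
At $a_i$ and $b_i$ all angles $\theta_j$ with $j\ne i$ vanish, and $\theta_i=\pi$ if $i\in S$. So $\Psi_S$ takes the required values.

Where $\theta_i\ne0$, we have $\rho_i<r_i/\tau$, and \eqref{eq:grad} gives $|t_i|\,\|\nabla\theta_i\|\le\pi/J\le1$. Therefore the continuous function $p_i$ is $3$-Lipschitz and bounded by $2r_i/\tau$.

Fix $x,x'\in\R^d$ and let $v=x-x'$. Below, unprimed functions are evaluated at $x$ and primed ones at $x'$. Put $\Delta_i=p_i-p_i'$. Expanding the square and using $\ip v{u_i}=t_i-t_i'$ yields
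\begin{equation}\label{eq:expand}
\|\Psi_S(x)-\Psi_S(x')\|^2-\|v\|^2=\sum_i2t_it_i'\bigl(1-\cos(\theta_i-\theta_i')\bigr)+\sum_{i\ne j}\Delta_i\Delta_j\ip{u_i}{u_j}.
\end{equation}
Only indices in $I=\{i:\theta_i\ne0\text{ or }\theta_i'\ne0\}\subset A(x)\cup A(x')$ contribute.

\emph{Step 3: the first sum.} If $t_it_i'\ne0$, then
\[
|\theta_i-\theta_i'|\le\frac\pi J\Bigl(\bigl|\log|t_i/t_i'|\bigr|+2\bigl|\log(\rho_i/\rho_i')\bigr|\Bigr).
\]
We apply the inequality $\sqrt{AB}\,|\log(A/B)|\le|A-B|$, valid for $A,B>0$, to both logarithms. The $i$-th term of the first sum is then bounded in absolute value by
\[
|t_it_i'|(\theta_i-\theta_i')^2\le\frac{\pi^2}{J^2}\Bigl(2\ip v{u_i}^2+8\,\frac{|t_i|}{\rho_i}\,\frac{|t_i'|}{\rho_i'}\,\|v\|^2\Bigr).
\]
Sum over $A(x)$ and over $A(x')$. By \eqref{eq:active2} and the Cauchy--Schwarz inequality, the result is at most $88\pi^2J^{-2}\|v\|^2$.

\emph{Step 4: the second sum.} Take distinct $i,j\in I$, say with $r_j\le r_i$. If $\|v\|\le\tau r_i/2$, then $|s_i-s_i'|\le\tau$ by \eqref{eq:grad}, so $i\in A(x)\cap A(x')$. Thus $i$ and $j$ are active at a common point, and \eqref{eq:active1} gives $|\Delta_i\Delta_j\ip{u_i}{u_j}|\le9\tau^5\|v\|^2$. Otherwise $r_i<2\|v\|/\tau$, and both $\rho_i$ and $\rho_j$ are at most $\|v\|+r_i/\tau\le3\|v\|/\tau^2$. In this case \eqref{eq:twin} gives
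\[
|\Delta_i\Delta_j\ip{u_i}{u_j}|\le16\tau^{-2}r_ir_j|\ip{u_i}{u_j}|\le288\,\eta\tau^{-6}\|v\|^2=288\,\tau^5\|v\|^2 .
\]
Since $|I|\le64\tau^{-2}$, the second sum is $\cO(\tau)\|v\|^2$.

Altogether, \eqref{eq:expand} is at most $C(J^{-2}+\tau)\|v\|^2\lesssim\|v\|^2/\log^2(1/\eta)$ in absolute value.
\end{proof}

To prove the proposition, let $(a_i,b_i)_{i\in[n]}$ be $\eta$-twins and put $T=T_\eps(\X)$. For $C_1$ large, every $\Psi_S$ has distortion at most $1+\eps/3$. In the copy $\Psi_S(\X)$, the point $(a_i,0)$ has label $+1$ exactly if $i\in S$. Restricting the interpolating networks to $\R^d\times\{0\}$ shows that networks on $\R^d$ with at most $T$ neurons shatter $a_1,\dots,a_n$. By \eqref{eq:vc}, $n\lesssim T^2(d+T)^2$. This argument does not need $\X$ to be finite.

For finite $\X$, let $\Gamma$ be a Gaussian matrix with $d+n$ columns and $d'\simeq\eps^{-2}\log N$ rows. For each $S$, it has distortion at most $1+\eps/3$ on $\Psi_S(\X)$ with probability at least $1/2$. Hence there is one $\Gamma$ for which $\Gamma\Psi_S(\X)$ is a $(1+\eps)$-copy for at least $2^{n-1}$ sets $S$. Networks on $\R^{d'}$ with at most $T$ neurons then realize $2^{n-1}$ labellings of the $n$ points $\Gamma(a_i,0)$. By the Sauer--Shelah lemma, their VC-dimension is at least $(n-1)/2$. So $n\lesssim T^2(d'+T)^2$. \qed

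\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:learning}}

With $\eta=\exp(-C_1/\sqrt\eps)$, Proposition~\ref{prop:twins} gives $2\,\tw_\eta(\X)\le(2d_*T_\eps(\X))^{C/\sqrt\eps}$. Inserting this in Proposition~\ref{prop:size} proves the bound of Theorem~\ref{thm:main} for each fixed $\eps$. The algorithm does not depend on $\eps$, so we may apply this with an $\eps$ that minimizes the integer part of the bound.

For Corollary~\ref{cor:learning}, run Algorithm~\ref{alg} on the sample. If the sample has only one class or fewer than three distinct points, fit it with a single neuron instead. The twin number of the sample is at most that of $\X$. By Propositions~\ref{prop:size} and~\ref{prop:twins}, with probability at least $1-1/N$ the output has at most $U=(2dT)^{\exp(C/\sqrt\eps)}L^4$ neurons. The bound on the run time holds on the same event. Let $V\lesssim U^2(d+U)^2$ be the VC-dimension of such networks. With probability at least $1-1/N$, all of them that fit the sample have test error $\cO(V\log N/N)$ \citep{behw}. \qed

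\subsection{Proof of Theorem~\ref{thm:hard}}

The following standard device will be used here and in later sections.

\begin{lemma}[Ball tests]\label{lem:ball}
Fix $N\ge3$ points, a center $c$ and a radius $r>0$ in a Euclidean space. One can sample a threshold neuron on top of $\cO(\log N)$ first-layer threshold neurons that, with probability at least $1-N^{-2}$, outputs $1$ on all of the points within distance $r$ of $c$ and $0$ on all of those at distance at least $3r/2$.
\end{lemma}

\begin{proof}
For a standard Gaussian vector $g$, the event $-r<\ip g{z-c}\le r$ has probability at least $0.68$ if $\|z-c\|\le r$ and at most $0.5$ if $\|z-c\|\ge3r/2$. Draw $C\log N$ such vectors, and output $1$ if the event holds for more than $60\%$ of them. Hoeffding's inequality and a union bound finish the proof.
\end{proof}

\paragraph{The data set.}
We use codes of constant rate that can be decoded efficiently \citep{justesen}. There is an absolute $c_0\in(0,1)$ such that, for all large $m$, there is a set $\mathcal C\subset\{\pm m^{-1/2}\}^m$ with $|\mathcal C|\ge2^{c_0m}$, a polynomial-time encoder, and a polynomial-time decoder that corrects any $c_0m$ sign errors. Set
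\[
\beta=c_0/36,\qquad J=\lfloor10^{-3}\beta/\sqrt\eps\rfloor,\qquad K=2^J .
\]
Fix $\eps$ so small that $K\ge5/\beta$, and let $m\to\infty$. Put
\[
\sigma=K/\sqrt m,\qquad\kappa=\lceil e^{1/(2\sigma^2)}\rceil,\qquad\Lambda=(K\sqrt m)^{-1}\mathbb Z^m,
\]
and define
\[
\X=\{0\}\cup\mathcal C\cup\{z\in\Lambda:2\le\|z\|\le3K\}\subset\Lambda .
\]
The origin has label $-1$ and the outer shell has label $+1$. The labels on $\mathcal C$ will be chosen below. After multiplication by $K\sqrt m$ all coordinates are integers. A volume estimate gives $N\le(15K^2)^m$, so $d=m$ and $L$ are $\cO(m)$ for fixed $\eps$.

Let $f$ have distortion at most $1+\eps$ on $\X$. After rescaling and translating, we may assume that $\lambda=1$ and $f(0)=0$. The first lemma says that the error in inner products with a codeword varies slowly over the shell
\[
\mathcal A=\{z\in\Lambda:K/2\le\|z\|\le2K\}.
\]

\begin{lemma}\label{lem:rigid}
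Let $x\in\mathcal C$ and $\varphi(z)=\ip{f(z)}{f(x)}-\ip zx$. Then
\[
|\varphi(z')-\varphi(z)|\le\beta(\|z'-z\|+1)\qquad\text{for all }z,z'\in\mathcal A .
\]
\end{lemma}

\begin{proof}
Suppose that $w,w+v,w+2v\in\X$, and put $p=f(w+v)-f(w)$ and $q=f(w+2v)-f(w+v)$. The parallelogram law gives
\[
\|p-q\|^2=2\|p\|^2+2\|q\|^2-\|p+q\|^2\le12\eps\|v\|^2,
\]
so $\|p-\frac12(p+q)\|\le2\sqrt\eps\|v\|$. By iteration, if $w$ and all $w+2^iv$ with $0\le i\le j$ lie in $\X$, then
\begin{equation}\label{eq:chain}
\bigl\|f(w+v)-f(w)-2^{-j}\bigl(f(w+2^jv)-f(w)\bigr)\bigr\|\le2j\sqrt\eps\,\|v\| .
\end{equation}
In particular $\|f(x)-K^{-1}f(Kx)\|\le2J\sqrt\eps$.

Let $v=z'-z$. If $\|v\|\le1/K$, then $|\varphi(z')-\varphi(z)|\le5/K\le\beta$. Otherwise let $j\ge0$ be minimal with $2^j\|v\|\ge K/8$, so that $j\le2J$. If $j\ge1$, then $2^j\|v\|<K/4$. In either case all points $z+2^iv$ with $0\le i\le j$ lie in $\X$. Using \eqref{eq:chain} for both factors,
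\[
\Bigl|\ip{f(z')-f(z)}{f(x)}-2^{-j}K^{-1}\ip{f(z+2^jv)-f(z)}{f(Kx)-f(0)}\Bigr|\le12J\sqrt\eps\,\|v\| .
\]
For any four points,
\[
2\ip{w_1-w_2}{w_3-w_4}=\|w_1-w_4\|^2+\|w_2-w_3\|^2-\|w_1-w_3\|^2-\|w_2-w_4\|^2 .
\]
The map $f$ increases each squared distance in $\X$ by an amount between $0$ and $3\eps(6K)^2$. Hence $\ip{f(z+2^jv)-f(z)}{f(Kx)-f(0)}$ differs from $2^jK\ip vx$ by at most $108\eps K^2$. As $2^{-j}K\le8\|v\|$, we conclude that
\[
|\varphi(z')-\varphi(z)|\le(12J\sqrt\eps+864\eps)\|v\|\le\beta\|v\| .\qedhere
\]
\end{proof}

A slowly varying function is concentrated. This lets us recover a codeword from its inner products with only $\kappa$ random points of the shell, although there are $\kappa^{\Omega(K^2)}$ codewords.

\begin{lemma}\label{lem:decode}
If $m$ is large in terms of $\eps$, there is a threshold network with at most $\kappa^2$ neurons and $m$ outputs that maps $f(x)$ to the sign pattern of $x$, for every $x\in\mathcal C$.
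\end{lemma}

\begin{proof}
Draw independent $g_1,\dots,g_\kappa\sim N(0,\sigma^2I_m)$. Let $z_s$ be a point of $\Lambda$ nearest to $g_s$, so that $\|z_s-g_s\|\le1/(2K)\le\beta$. Put $t=\lceil K^2/\beta^2\rceil$.

Fix $x\in\mathcal C$, take $\varphi$ from Lemma~\ref{lem:rigid}, and set
\[
\psi(g)=\min_{z\in\mathcal A}\bigl(\varphi(z)+\beta\|g-z\|\bigr).
\]
This function is $\beta$-Lipschitz on $\R^m$, and $\varphi-\beta\le\psi\le\varphi$ on $\mathcal A$. The following events have probability tending to $1$ as $m\to\infty$, uniformly in $f$ and $x$.
\begin{itemize}
\item[(E1)] \emph{All $\pm z_s$ lie in $\mathcal A$.} By \eqref{eq:conc}, $\|g_s\|$ deviates from its mean $(1-o(1))K$ by more than $K/4$ with probability at most $2e^{-m/32}=o(1/\kappa)$.
\item[(E2)] \emph{$|\psi(g_s)-\psi(-g_s)|\le4\beta$ for all $s$.} This difference is odd and $2\beta$-Lipschitz in $g_s$. By \eqref{eq:conc}, each inequality fails with probability at most $2e^{-2/\sigma^2}=o(1/\kappa)$.
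\item[(E3)] \emph{At least $t$ indices satisfy $\ip{g_s}x\ge1-\beta$.} Their number is binomial with mean $\kappa\exp(-((1-\beta)^2+o(1))/(2\sigma^2))\to\infty$.
\item[(E4)] \emph{The average of any $t$ of the vectors $g_s$ has norm at most $1+2\beta$.} A fixed average has covariance $\sigma^2I_m/t$ and expected norm at most $K/\sqrt t\le\beta$. By \eqref{eq:conc} and a union bound, the event fails with probability at most $2\kappa^te^{-t(1+\beta)^2/(2\sigma^2)}\to0$.
\end{itemize}
We define a decoder that does not depend on $x$. If (E1) fails, it is constant. Otherwise put $w_s=\frac12(f(z_s)-f(-z_s))$. On input $\xi$, the decoder evaluates the neurons $\Thres(\ip{w_s}\xi-1+6\beta)$. It averages the points $z_s$ over the first $t$ neurons that fire, takes coordinatewise signs, and applies the decoder of $\mathcal C$. Everything after the first layer is a Boolean circuit with at most $\kappa m^C$ gates, in which the lattice points $z_s$ are hardwired. Each gate is a threshold neuron.

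Suppose that (E1)--(E4) hold and that $\xi=f(x)$. Then $|\varphi(z_s)-\varphi(-z_s)|\le\beta+2\beta^2+4\beta\le6\beta$. Since
\[
\ip{w_s}{f(x)}=\ip{z_s}x+\tfrac12\bigl(\varphi(z_s)-\varphi(-z_s)\bigr),
\]
we get $|\ip{w_s}{f(x)}-\ip{g_s}x|\le4\beta$. By (E3), at least $t$ neurons fire. Every neuron that fires has $\ip{g_s}x>1-10\beta$. By (E4), the average $\bar g$ of the selected $g_s$ satisfies
\[
\|\bar g-x\|^2\le(1+2\beta)^2-2(1-10\beta)+1\le26\beta .
\]
So the average of the selected $z_s$ is within $\sqrt{26\beta}+\beta\le6\sqrt\beta$ of $x$. Each wrong sign contributes at least $1/m$ to the squared distance. There are thus at most $36\beta m=c_0m$ wrong signs, and the decoder returns $x$.

For large $m$, the random decoder is therefore correct on each fixed codeword with probability at least $3/4$. Take the coordinatewise majority of $Cm$ independent decoders. By Hoeffding's inequality and $|\mathcal C|\le2^m$, it is correct on all codewords with positive probability. It has at most $\kappa^2$ neurons for large $m$.
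\end{proof}

\paragraph{The reduction.}
If one-way functions exist, so do pseudorandom functions \citep{hill,ggm}. These are functions $\chi\colon\{0,1\}^\kappa\to\{\pm1\}$, computable in time polynomial in $\kappa$ from a random $\kappa$-bit key, that no polynomial-time algorithm with oracle access distinguishes from a uniformly random function with non-negligible advantage. Identify codewords with their sign patterns, padded to length $\kappa$, and label $\mathcal C$ by the oracle.

Suppose that the oracle is pseudorandom. In any $(1+\eps)$-copy, two ball tests with center $f(0)=0$ and radii $1/2$ and $4/3$ distinguish the origin, the code and the shell. On the code, Lemma~\ref{lem:decode} followed by a circuit for $\chi$ computes the label. Hence $2dL\,T_\eps(\X)\le\kappa^a$ for large $m$, where $a$ depends only on the pseudorandom family.

Take $\eps$ so small that $a/K\le(c_0\log2)/5$. For a suitable absolute $c>0$ and all small $\eps$, we also have $\exp(c/\sqrt\eps)\le K$. An algorithm as in the theorem would then return, with probability at least $2/3$, an interpolating network with at most
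\[
\kappa^{aK}\le e^{am/K}\le2^{c_0m/5}=:U
\]
neurons.

Suppose instead that the oracle is uniformly random. By \eqref{eq:vc}, networks with at most $U$ neurons realize at most $2^{\cO(mU^4)}$ of the $2^{|\mathcal C|}\ge2^{U^5}$ labellings of $\mathcal C$. With probability $1-o(1)$, none of them interpolates $\X$.

For fixed $\eps$, the data set has size polynomial in $\kappa$, and it can be listed in polynomial time by choosing lattice coordinates one at a time. We may therefore query the labels, run the algorithm, and accept if its output has at most $U$ neurons and interpolates. This distinguishes the two cases with advantage $2/3-o(1)$ for infinitely many $\kappa$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:large}}

Start with all of $\X$. As long as both classes remain, choose a closest remaining pair $(a_i,b_i)\in\X^-\times\X^+$, put $h_i=\|a_i-b_i\|$, and delete all points within distance $h_i/2$ of $a_i$ or $b_i$. Let $P$ be the number of rounds.

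If $a_i$ lies in a ball that satisfies \eqref{eq:cover}, then $h_i\ge4r_\ell$, so no point of that ball remains after round $i$. Hence $P\le M^-$, and likewise $P\le M^+$.

\emph{The network.} Take ball tests of radius $h_i/2$ around $a_i$ and $b_i$. All $2P\le N$ tests are correct with probability at least $1-1/N$. Order them as $a_1,b_1,a_2,b_2,\dots$, and predict the label of the center of the first test that fires. If none fires, predict the class that remains at the end, if there is one. A single threshold neuron with weights $\pm2^{-j}$ and a bias $\pm2^{-2P-1}$ implements this rule.

Suppose that the first test to fire on $x$ belongs to round $i$. Then $x$ was not deleted before that round, and it is closer than $h_i$ to the center of the test. By the choice of $h_i$, it has the same label as the center. If no test fires, then $x$ was never deleted. So the network interpolates $\X$, and it has the asserted size.

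\emph{The hard copy.} As $\delta\le h_i\le2R$, there are $h>0$ and $n\gtrsim P/L$ rounds with $h_i\in[h,2h)$. The $2n$ points of these rounds are at mutual distance at least $h/2$. Exchanging $a_i$ and $b_i$ in a subset $S$ of these rounds moves each point by less than $2h$. This map is a $9$-Lipschitz involution, so it has distortion at most $81$.

By \citet[Theorem~1.2]{mmmr}, every map $f$ of distortion $D$ from a subset of $\R^d$ to $\R^{d'}$ has an extension $\R^d\to\R^{d'}\times\R^d$ of distortion at most $3D$ that equals $(f,0)$ on the subset. We compose these extensions with a Gaussian projection to dimension $\cO(\log N)$, as in the proof of Proposition~\ref{prop:twins}. Some fixed projection has distortion at most $2$ on the image of $\X$ for at least half of the sets $S$. We obtain $486$-copies that realize $2^{n-1}$ labellings of $n$ fixed points.

Suppose that each of these copies is interpolated by a threshold network with at most $W$ nonzero weights. We may assume that $1\le W\le N$. We count as in \citet{bh}. After constant neurons are removed, there are at most $W$ neurons, and there are $N^{\cO(W)}$ possible connection graphs. Given the behavior of the earlier neurons, a neuron with $q\ge1$ incoming weights has at most $(n+1)^{q+1}$ activation patterns on the $n$ points. Hence $2^{n-1}\le N^{\cO(W)}$, and $W\gtrsim n/\log N\gtrsim P/(L\log N)$. \qed

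\section{Examples}\label{sec:examples}

We now check that the stable interpolation threshold captures several unrelated kinds of structure. Throughout, $\eps\le1$ and copies are scaled so that $\lambda=1$.

\paragraph{Mutual coverings.}
Consider a ball that satisfies \eqref{eq:cover}, and put $D_\ell=\dist(c_\ell,\X^+)$. In a $2$-copy, its points lie within $2D_\ell/5$ of $f(c_\ell)$, while $f(\X^+)$ is at distance at least $D_\ell$. A disjunction of ball tests with radii $D_\ell/2$ gives
\[
T_\eps(\X)\lesssim\min\{M^-,M^+\}\log N .
\]

\paragraph{Deep networks with a margin.}
Let $\X$ be interpolated by a network with $U$ neurons that reads its input only through first-layer neurons $\Thres(\ip wx+b)$, where $\|w\|=1$ and $|\ip wx+b|\ge\gamma R$ on $\X$. We claim that
\[
T_\eps(\X)\le U\qquad\text{for }\eps\le\gamma^2/2 .
\]
It suffices to show that the split made by a first-layer neuron remains linearly separable in every copy. Let $p,p'$ and $q,q'$ be independent samples from arbitrary distributions on its two sides. Then
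\[
\|\E p-\E q\|^2=\E\|p-q\|^2-\tfrac12\E\|p-p'\|^2-\tfrac12\E\|q-q'\|^2,
\]
and the last two expectations are at most $2R^2$. The same identity in the copy gives $\|\E f(p)-\E f(q)\|^2\ge4\gamma^2R^2-6\eps R^2>0$. So the convex hulls of the two sides remain disjoint.

For instance, let $\X^\pm=\{e_i\pm\frac12e_0:i\in[N/2]\}$ with orthonormal vectors $e_i$. This is a high-dimensional analogue of the parallel lines on which the method of \citet{dfg} fails. Here $M^-=M^+=N/2$, whereas $T_{1/10}(\X)=1$.

\paragraph{Label noise.}
In any finite set, the indicator of one point is a difference of two threshold neurons with parallel hyperplanes. We may assume that the last neuron of a network is a threshold neuron. One further neuron then overrules it on $s$ chosen points. Hence changing $s$ arbitrary labels increases $T_\eps$ by at most $2s+1$.

\medskip

When one of these structures is known to be present, a method designed for it can give much better bounds than Theorem~\ref{thm:main}. Algorithm~\ref{alg} handles all of them, and their Boolean combinations, without being told which one occurs.

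\section{Conclusion}\label{sec:conclusion}

For every data set, a simple algorithm either finds a small three-layer network, or there is a nearly isometric copy of the data on which all networks are large. The two sizes are polynomially related, and the best exponent for efficient algorithms is $\exp(\Theta(1/\sqrt\eps))$ if one-way functions exist. At a large constant distortion, a refined mutual covering number already gives nearly optimal bounds.

The guarantees do not cover structure that small distortions destroy, and the constants make Theorem~\ref{thm:main} an asymptotic statement. We have not tested Algorithm~\ref{alg} on real data. It would be interesting to find the smallest distortion for which nearly linear bounds are possible, and to decide whether gradient-based training also succeeds on all stable instances.

\end{document}
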